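# Long-time dynamics of Generative Adversarial Networks: the critical learning rate of dual metric flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** GAN training can be modeled by alternating proximal steps in two metric spaces, and its limit for a vanishing learning rate $\tau$ is called a dual flow. We determine when this training reaches equilibrium. Consider a $\lambda$-convex-concave loss on arbitrary complete geodesic spaces, whose coupling satisfies Hilbert's inequality with constant $H$. We prove that training converges linearly as soon as $\lambda\tau<\exp(-1-\frac{\pi H}{2\lambda})$, and that every dual flow converges like $e^{-\lambda t}$. The exponential restriction is necessary and the constant $\pi/2$ is optimal, already in finite-dimensional normed spaces. If the coupling is merely Lipschitz, training can circle forever at every small learning rate. We then treat the Wasserstein GAN in its own geometry. With a quadratic penalty that dominates the Lipschitz constant, the generator converges to the data from any initialization, at a fixed learning rate independent of the data and of the dimension. With the usual gradient penalty, a collapsed generator can hop between modes forever.

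## 1 Introduction

The two players of a GAN handle probability laws and Lipschitz functions, whose natural distances are not Euclidean. For this reason Turinici [15] described GAN training as an alternating scheme in two metric spaces, and studied its limit on bounded time intervals as the learning rate vanishes. He also asked whether training ends at the right distribution. He argued informally that mode collapse must come from too large a time step, a weak generator or a numerical trap.

This paper addresses that long-time question. We give conditions under which training converges in every geometry, and we find how small the time step has to be.

### 1.1 Motivation: W-GANs

In a Wasserstein GAN [3] the generator is a probability law $\mu$ on a space $\Omega$, and the discriminator is a Lipschitz function $\ell$. The generator decreases $\int\ell\,d(\mu-\mu_r)$, where $\mu_r$ is the law of the data, and the discriminator increases it. In the model of [15] their steps are measured by the distance $W_1$ and by the Lipschitz norm. Other GANs use general Banach norms [1].

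This bilinear game oscillates, and the usual remedy is to penalize the discriminator. In Euclidean parameter space a gradient penalty gives local convergence [11]. For smooth strongly convex-concave Euclidean losses, a learning rate polynomial in the inverse condition number gives global convergence [10]. We will see that penalties also work in general metric spaces, but the admissible learning rate becomes exponentially small.

### 1.2 Mathematical setting

Let $\mathcal X,\mathcal Y$ be complete metric spaces, and give their product the $\ell^2$ distance. The player $x$ minimizes a loss $L:\mathcal X\times\mathcal Y\to\mathbb R$ and the player $y$ maximizes it. Starting from $z_0=(x_0,y_0)$, the scheme of [15] produces $z_n=(x_n,y_n)$ by

$$
x_n\in\operatorname*{argmin}_x\ \frac{d(x,x_{n-1})^2}{2\tau}+L(x,y_{n-1}),\qquad
y_n\in\operatorname*{argmin}_y\ \frac{d(y,y_{n-1})^2}{2\tau}-L(x_n,y). \tag{1}
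$$

Our convergence results hold for every sequence satisfying (1), however the minimizers are selected.

Theorems 1 and 2 give the convergence of the scheme and of the dual flows. Theorems 3 and 4 show that the learning rate is optimal and that a Lipschitz coupling is not enough. Theorem 5 treats W-GANs, and the appendix treats explicit steps.

## 2 Theoretical results

### 2.1 Motivation and literature review

For one player, geodesic $\lambda$-convexity implies exponential convergence of gradient flows in any metric space [2, Section 2.4]. For two players, the closest results are those of Isobe and Shimoyama [9] and of Conger, Hoffmann and Savaré [5]. They construct contracting flows from schemes that solve a saddle point problem at each step. Both rely on a Hilbert-like convexity of the squared distance, which fails for $W_1$ and for non-Euclidean norms, and [5] explicitly leaves such norms aside. Contraction itself fails in normed spaces, even for one player [13].

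We therefore study the speed of a single trajectory. The kinetic energy is a known Lyapunov function for Euclidean descent-ascent, alone or combined with the loss; see Seung [14]. Formally it works for any norms. With $E=\|\partial_xL\|_*^2+\|\partial_yL\|_*^2$, two terms $\pm\partial_{xy}L(x',y')$ cancel and leave

$$
\tfrac12E'=-\partial_{xx}L(x',x')+\partial_{yy}L(y',y')\le-\lambda E .
$$

In (1), however, the two terms involve different steps. The direction of steepest descent can jump at every step, so the error does not vanish with $\tau$. Discontinuous responses are also known to slow down fictitious play [6]; for rates of the related Frank–Wolfe method, see [8].

Our approach is to compare the energy over windows of all lengths between $\tau$ and $1/\lambda$. Convexity contributes at each of these scales, so its effect is multiplied by $\log\frac1{\lambda\tau}$. The errors add up to a Hilbert transform, which remains bounded.

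### 2.2 Basic reminders

A function $f$ is *$\lambda$-convex* if any two points are joined by a constant speed geodesic $\gamma$ with

$$
f(\gamma_t)\le(1-t)f(\gamma_0)+tf(\gamma_1)-\tfrac\lambda2t(1-t)d(\gamma_0,\gamma_1)^2 .
$$

Its slope is $|\nabla f|(x)=\limsup_{\xi\to x}(f(x)-f(\xi))^+/d(x,\xi)$. Letting $t\to0$ gives

$$
f(x)-f(\xi)\le|\nabla f|(x)\,d(x,\xi)-\tfrac\lambda2d(x,\xi)^2. \tag{2}
$$

The following facts are standard.

**Lemma 1.** *Let $f$ be $\lambda$-convex with $\lambda\ge0$. Let $x^+$ minimize $f+d(\cdot,x)^2/2\tau$, and put $u=d(x,x^+)/\tau$. Then for all $\xi$,*

$$
f(x)-f(x^+)\ge\tau u^2,\qquad f(x^+)-f(\xi)\le u\,d(x^+,\xi)-\tfrac\lambda2d(x^+,\xi)^2. \tag{3}
$$

**Proof.** Compare $x^+$ with the point $\gamma_t$ on the geodesic from $x^+$ to $\xi$. Its distance to $x$ is at most $\tau u+t\,d(x^+,\xi)$, and equals $(1-t)\tau u$ when $\xi=x$. Divide by $t$ and let $t\to0$. ∎

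For a locally absolutely continuous curve $z_t=(x_t,y_t)$, let $|z'|$ be its metric speed and put

$$
S(t)^2=|\nabla L(\cdot,y_t)|^2(x_t)+|\nabla(-L)(x_t,\cdot)|^2(y_t).
$$

Let $\Upsilon(s,t)$ be the sum of the lower limits, over divisions $(t_k)$ of $[s,t]$ with vanishing mesh, of

$$
\sum_k\big[L(x_{t_{k+1}},y_{t_k})-L(z_{t_k})\big]\quad\text{and}\quad\sum_k\big[L(z_{t_k})-L(x_{t_k},y_{t_{k+1}})\big].
$$

**Definition 1** ([15]). The curve $(z_t)_{t\ge0}$ is a *dual flow* if, for $s=0$ and for almost every $s>0$,

$$
\Upsilon(s,t)+\frac12\int_s^t\big(|z'|^2+S^2\big)\le0\qquad\text{for all }t\ge s. \tag{4}
$$

### 2.3 Assumptions on the loss

The coupling between the players is measured by

$$
\Box(x,x';y,y')=L(x',y')-L(x,y')-L(x',y)+L(x,y).
$$

We use the following assumptions.

**(A₁)** For some $\lambda>0$, all the functions $L(\cdot,y)$ and $-L(x,\cdot)$ are lower semicontinuous and $\lambda$-convex.

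**(A₂)** $|\Box(x,x';y,y')|\le M\,d(x,x')\,d(y,y')$.

**(A₃)** For all sequences $(x_i)_{i\in\mathbb Z}$ and $(y_j)_{j\in\mathbb Z}$ that move finitely many times,

$$
\Big|\sum_{i,j}\frac{\Box(x_{i-1},x_i;y_{j-1},y_j)}{i-j-\frac12}\Big|\le\pi H\Big(\sum_id(x_{i-1},x_i)^2\Big)^{1/2}\Big(\sum_jd(y_{j-1},y_j)^2\Big)^{1/2}.
$$

Assumption (A₂) is the mixed-difference hypothesis (A₇) of [15]. Taking a single move for each player shows that (A₃) implies (A₂) with $M=\pi H/2$.

**Remark 1.** Suppose that $L(x,y)=f(x)+\langle\Phi(x),\Psi(y)\rangle-g(y)$, where $\Phi,\Psi$ are Lipschitz maps into a Hilbert space. Then (A₃) holds with $H=\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)$, whatever the geometry of $\mathcal X$ and $\mathcal Y$. This is Hilbert's inequality [7]: the Fourier series with coefficients $1/(r-\frac12)$ has modulus $\pi$.

With a larger constant, $\Phi$ and $\Psi$ may take values in a UMD Banach space and its dual, because the discrete Hilbert transform is bounded on square-summable sequences with values in such a space [4]. This includes $L^p$ for $1<p<\infty$.

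### 2.4 Convergence of numerical schemes

Throughout, we write $\varepsilon=\lambda\tau\le1$ and

$$
\Lambda=\log\frac1\varepsilon,\qquad\phi_\varepsilon(k)=\frac k{1+\varepsilon k},\qquad K(r)=\frac{e^{-\varepsilon|r-1/2|}}{r-1/2}\quad(r\in\mathbb Z).
$$

Note that $K(1-r)=-K(r)$ and $K(1)\le2$. By convexity, the weights $c_k=K(k)-2K(k+1)+K(k+2)$, $k\ge1$, are positive. The next lemma performs the summation over scales.

**Lemma 2.** *Let $\phi(k)=k$ or $\phi=\phi_\varepsilon$. Suppose that real numbers $e_n$, $\tilde e_n\ge0$ and $a_{ij}$ satisfy*

$$
\sum_{i=n+1}^pe_i\le\phi(p-n)\,\tilde e_n+\sum_{n\le j<i\le p}a_{ij}\qquad(m\le n<p\le N). \tag{5}
$$

*Then*

$$
K(1)\sum_{n=m+1}^N(e_n-\tilde e_n)+\sum_{n=m+1}^N\alpha_{N-n}\tilde e_n\le(\Lambda+2)\tilde e_m+\sum_{m\le j<i\le N}K(i-j)a_{ij}, \tag{6}
$$

*with coefficients $\alpha_r\ge K(r+1)$. When $\phi=\phi_\varepsilon$, one also has $\alpha_r\ge2\varepsilon(\Lambda-1)$.*

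**Proof.** For all integers $n<p$ with $n<N$ and $p>m$, write (5) for the truncated window $(\max(n,m),\min(p,N))$. Multiply by $c_{p-n}$ and sum.

Since $\sum_kc_k(k-r)^+=K(r+1)$ for $r\ge0$, the coefficient of $a_{ij}$ is $K(i-j)$ and that of $e_i$ is $K(1)$. For $m<n\le N$, the coefficient of $\tilde e_n$ is $K(1)-\alpha_{N-n}$, where

$$
\alpha_r=\sum_kc_k\big[k-\phi(\min(k,r))\big]\ge K(r+1).
$$

We use the identity $\sum_{r\ge1}e^{-t(r-1/2)}/(r-\frac12)=\log\coth(t/4)$. The coefficient of $\tilde e_m$ is at most

$$
\sum_{k\ge1}k\,[K(k)-K(k+1)]=\log\coth\frac\varepsilon4\le\log\Big(1+\frac4\varepsilon\Big)\le\Lambda+2.
$$

Now let $\phi=\phi_\varepsilon$ and $\psi(t)=t-\phi_\varepsilon(t)$. Summation by parts gives

$$
\alpha_r\ge\sum_kc_k\psi(k)=K(1)\psi(1)+\sum_{k\ge2}K(k)\big[\psi(k)-2\psi(k-1)+\psi(k-2)\big].
$$

The function $\psi''(t)=2\varepsilon(1+\varepsilon t)^{-3}$ is convex, so the bracket is at least $\psi''(k-1)\ge2\varepsilon e^{-3\varepsilon(k-1/2)}$. Also $\psi(1)\ge\varepsilon e^{-3\varepsilon/2}$. Hence $\alpha_r\ge2\varepsilon(\log\coth\varepsilon-1)\ge2\varepsilon(\Lambda-1)$. ∎

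**Theorem 1.** *Assume* (A₁), (A₃) *and*

$$
\lambda\tau<\exp\Big(-1-\frac{\pi H}{2\lambda}\Big).
$$

*Then every solution of (1) converges to a point $z_*$, which is the unique saddle point of $L$. For $n\ge1$,*

$$
d(z_n,z_*)\le\frac2\rho\,(1+\tau\rho)^{1-n/2}\,\frac{d(z_0,z_1)}\tau,\qquad\rho=\frac{2\lambda(\Lambda-1)-\pi H}{\Lambda+3}>0. \tag{7}
$$

**Proof.** Put

$$
u_n=\frac{d(x_{n-1},x_n)}\tau,\quad w_n=\frac{d(y_{n-1},y_n)}\tau,\quad E_n=u_n^2+w_n^2,\quad b_{ij}=\frac{\Box(x_{i-1},x_i;y_{j-1},y_j)}{\tau^2}.
$$

*Step 1: one window.* Denote the gains of the players at step $i$ by $g_i=L(x_{i-1},y_{i-1})-L(x_i,y_{i-1})$ and $g_i'=L(x_i,y_i)-L(x_i,y_{i-1})$. For $1\le n<p$, telescoping gives

$$
\begin{aligned}
L(x_n,y_{n-1})-L(x_p,y_{n-1})&=\sum_{i=n+1}^pg_i+\tau^2\sum_{n\le j<i\le p}b_{ij},\\
L(x_n,y_p)-L(x_n,y_n)&=\sum_{i=n+1}^pg'_i-\tau^2\sum_{n\le j<i\le p}b_{j+1,i}.
\end{aligned} \tag{8}
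$$

Let $k=p-n$ and $d=d(x_n,x_p)$. By (3), $g_i\ge\tau u_i^2$, and the first left-hand side is at most

$$
u_nd-\frac\lambda2d^2\le\frac\tau2\phi_\varepsilon(k)u_n^2+\frac{d^2}{2k\tau}\le\frac\tau2\phi_\varepsilon(k)u_n^2+\frac\tau2\sum_{i=n+1}^pu_i^2. \tag{9}
$$

The same argument applies to $y$. Therefore

$$
\sum_{i=n+1}^pu_i^2\le\phi_\varepsilon(k)u_n^2-2\tau\sum_{n\le j<i\le p}b_{ij}, \tag{10}
$$

$$
\sum_{i=n+1}^pw_i^2\le\phi_\varepsilon(k)w_n^2+2\tau\sum_{n\le j<i\le p}b_{j+1,i}. \tag{11}
$$

*Step 2: all windows.* Fix $1\le m<N$. The sum of (10) and (11) is (5) with $e=\tilde e=E$ and $a_{ij}=2\tau(b_{j+1,i}-b_{ij})$. Since $K(1-r)=-K(r)$, the two triangular sums combine:

$$
\sum_{m\le j<i\le N}K(i-j)a_{ij}=-2\tau\mathcal B,\qquad\mathcal B=\sum_{i=m+1}^N\sum_{j=m}^NK(i-j)b_{ij}. \tag{12}
$$

Cut the real line at the points of a Poisson process of intensity $\varepsilon$. The points $i-\frac12$ and $j$ lie in the same piece with probability $e^{-\varepsilon|i-j-1/2|}$. Apply (A₃) on each piece, freezing the sequences outside it. Summing with the Cauchy–Schwarz inequality and taking expectations gives

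$$
|\mathcal B|\le\pi H\Big(\sum_{i=m+1}^Nu_i^2\Big)^{1/2}\Big(\sum_{j=m}^Nw_j^2\Big)^{1/2}\le\frac{\pi H}2\sum_{n=m}^NE_n. \tag{13}
$$

Insert this in (6), use $\pi\tau H<2\varepsilon(\Lambda-1)<1$, and let $N\to\infty$. We obtain

$$
\tau\rho\sum_{n>m}E_n\le E_m\qquad(m\ge1). \tag{14}
$$

*Step 3: conclusion.* Let $R_n=\sum_{i\ge n}E_i$. By (14),

$$
R_{n+1}\le(1+\tau\rho)^{1-n}\frac{E_1}{\tau\rho},\qquad R_n\le\Big(1+\frac1{\tau\rho}\Big)E_n .
$$

Since $E_n=R_n-R_{n+1}$, the second bound gives $\sqrt{E_n}\le2(1+\frac1{\tau\rho})^{1/2}(\sqrt{R_n}-\sqrt{R_{n+1}})$. Thus the remaining length $\tau\sum_{i>n}\sqrt{E_i}$ is at most the bound in (7), and $z_n$ converges to some $z_*$.

By (3) and (A₂), for each $x$,

$$
L(x_n,y_*)-L(x,y_*)\le\big(u_n+Md(y_{n-1},y_*)\big)\,d(x_n,x)\longrightarrow0.
$$

By semicontinuity $x_*$ minimizes $L(\cdot,y_*)$, and likewise $y_*$ maximizes $L(x_*,\cdot)$. The saddle points form a product set, and a $\lambda$-convex function has at most one minimizer. Hence $z_*$ is the only saddle point. ∎

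### 2.5 Convergence of dual flows

As $\tau\to0$ we have $\rho\to2\lambda$, and $H$ disappears from the estimate. The resulting bound holds for all dual flows, including those that are not limits of (1).

**Theorem 2.** *Assume* (A₁) *and* (A₃). *Every dual flow converges to the saddle point $z_*$, and*

$$
d(z_t,z_*)\le\frac{S(0)}\lambda\,e^{-\lambda t}.
$$

Equality holds for $L=\frac\lambda2(x^2-y^2)$ on $\mathbb R^2$.

**Proof.** In the sums defining $\Upsilon(s,t)$, freeze the opponent at time $s$. By (A₂), each sum changes by at most $M\int_s^t|x'|\int_s^t|y'|$. So (4) implies

$$
\frac12\int_s^t\big(|z'|^2+S^2\big)\le L(x_s,y_t)-L(x_t,y_s)+2M\int_s^t|x'|\int_s^t|y'|. \tag{15}
$$

In particular $|z'|$ and $S$ are locally square integrable. By (2), the right-hand side is at most $S(s)\,d(z_s,z_t)+M(t-s)\int_s^t|z'|^2$. Dividing by $t-s\to0$ shows that $|z'|=S$ almost everywhere. Taking $s=0$ then gives

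$$
\limsup_{t\to0}\frac1t\int_0^tS^2\le S(0)^2. \tag{16}
$$

Fix Lebesgue points $0<s<T$ of $S^2$, and let $\tau=(T-s)/N$ with $N$ large. Sample the flow at the times $t_n=\theta+n\tau$, with $\theta$ uniform in $[s-\tau,s]$. We use the notation of the previous proof for the sampled sequence, and set

$$
e_n=\frac1\tau\int_{t_{n-1}}^{t_n}S^2\ \ge E_n,\qquad\tilde e_n=\big(S(t_n)+M\tau\sqrt{e_n}\big)^2.
$$

For almost every $\theta$, (15) holds on each $[t_{i-1},t_i]$. Since $|b_{ii}|\le Me_i/2$, it gives $g_i+g_i'\ge\tau(1-\frac32M\tau)e_i$.

By (2) and (A₂), the two left-hand sides of (8) add up to at most $\sqrt{\tilde e_n}\,d-\frac\lambda2d^2$, where $d=d(z_{t_n},z_{t_p})$. Arguing as in (9), we get (5) with $(1-3M\tau)e_i$ in place of $e_i$. Lemma 2 and (13) yield

$$
K(1)\sum_{n=1}^N\big[(1-3M\tau)e_n-\tilde e_n\big]+2\lambda(\Lambda-1)\,\tau\sum_{n=1}^N\tilde e_n\le(\Lambda+2)\tilde e_0+\pi H\tau\sum_{n=0}^Ne_n.
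$$

Average over $\theta$. Because $s$ and $T$ are Lebesgue points, both $\tau\sum_1^Ne_n$ and $\tau\sum_1^N\tilde e_n$ have mean $\int_s^TS^2+O(\tau)$. Also, the mean of $\tilde e_0$ tends to $S(s)^2$. The first and last terms of the inequality therefore have bounded means. Divide by $\Lambda$, let $N\to\infty$, and then let $T\to\infty$:

$$
2\lambda R(s)\le S(s)^2\quad\text{for almost every }s,\qquad R(s):=\int_s^\infty S^2 .
$$

With (16), this gives $R(t)\le e^{-2\lambda t}S(0)^2/2\lambda$. Moreover $S\le-R'/\sqrt{2\lambda R}$ where $R>0$, so $\int_t^\infty|z'|\le\sqrt{2R(t)/\lambda}$. This proves convergence and the estimate. Since $S$ tends to zero along a sequence of times, the limit is the saddle point, as in Step 3. ∎

### 2.6 Optimality of the learning rate and role of the coupling

The exponential condition of Theorem 1 cannot be improved at leading order.

**Theorem 3.** *Let $\vartheta<\pi/2$. For every sufficiently small $\lambda>0$, there exist a finite-dimensional normed space $\mathcal X=\mathcal Y$, a loss satisfying* (A₁) *and* (A₃) *with $H=1$, and a learning rate with $\lambda\tau\le e^{-\vartheta/\lambda}$, for which (1) has a nonconstant periodic solution. All the minimizers in (1) are unique.*

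Let $\varepsilon_*(\kappa)$ be the largest number such that $\lambda\tau<\varepsilon_*(\kappa)$ forces convergence of (1) whenever (A₁) and (A₃) hold with $H/\lambda\le\kappa$. Theorems 1 and 3 give

$$
\varepsilon_*(\kappa)=\exp\Big(-\Big(\frac\pi2+o(1)\Big)\kappa\Big)\qquad(\kappa\to\infty).
$$

**Proof.** We choose an orbit whose kinetic energy is spread over all scales, and then fit the norm and the loss to it. Fix $\eta\in(0,\frac12)$ and let $\delta>0$ be small. Implied constants depend only on $\eta$.

*Step 1: the orbit.* Take $N$ odd with $\log N=(1-\eta)\delta^{-2}+O(1)$. Put $h=2\pi/N$, and for $1\le k<N/2$ put

$$
s_k=\sin(kh/2),\qquad\beta_k=\delta\,(s_1/s_k)^{3/2}.
$$

Since $1\le ks_1/s_k\le1+kh/2$, we have

$$
k^2\beta_k^2=O(\delta^2/k),\qquad\sum_kk^2\beta_k^2\le\delta^2(\log N+O(1))\le1. \tag{17}
$$

The space consists of the vectors $x=(a,v)\in\mathbb C\times\mathbb C^{(N-1)/2}$. We write $\langle\cdot,\cdot\rangle$ for the real scalar product and $|\cdot|$ for the Euclidean norm. Define

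$$
\mathcal R_t(a,v)=\big(e^{it}a,(e^{ikt}v_k)_k\big),\qquad B(x,x')=\eta\langle a,a'\rangle+(1-\eta)\langle v,v'\rangle.
$$

The orbit is $x_n=y_n=\mathcal R_{nh}\bar x$, with $\bar x=(1,\beta)$. Its steps are $x_n-x_{n-1}=2s_1\omega_n$, where

$$
\omega_n=i\,\mathcal R_{(n-1/2)h}\big(1,(s_k\beta_k/s_1)_k\big).
$$

By (17), each $\omega_n$ has $|a|=1$ and $|v|\le1$.

*Step 2: the norm.* Set $\lambda'=2\pi(1-\eta)\delta^2(s_1/h)^2$, and consider the real linear form

$$
J(x)=B(x,i\mathcal R_{-h/2}\bar x)-\lambda'\operatorname{Re}a .
$$

For $t=jh\in[-\pi,\pi]$,

$$
J(\omega_j)=\eta\cos t+(1-\eta)\delta^2\sum_k\frac{s_1^2}{s_k^2}\cos kt+\lambda'\sin(t-h/2).
$$

Let $\sigma=J(\omega_0)=\eta+O(\delta^2)$. We claim that $|J(\omega_j)|\le\sigma$ for all $j$.

Parseval's identity for an interval of $\mathbb Z/N\mathbb Z$ gives $\sum_k(1-\cos kjh)/s_k^2=|j|(N-|j|)$. Hence

$$
\sigma-J(\omega_j)\ge\eta(1-\cos t)+\lambda'\Big(|t|-\frac{t^2}{2\pi}\Big)-\lambda'|t|\ge0 .
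$$

For the other sign, keep only the term $k=2$ of the sum:

$$
\sigma+J(\omega_j)\ge2\eta\cos^2\frac t2-2\lambda'\Big|\cos\frac t2\Big|+\frac{1-\eta}2\,\delta^2\cos^2t .
$$

If $|\cos\frac t2|\ge\frac12$, the first term dominates. Otherwise $\cos^2t\ge\frac14$, and the first two terms add up to at least $-\lambda'^2/2\eta=-O(\delta^4)$. In both cases the total is at least a positive multiple of $\delta^2$. This proves the claim.

Put $J_n=J\circ\mathcal R_{-nh}$ and

$$
\|x\|=\max\Big(|a|,\ |v|,\ \max_n|J_n(x)|/\sigma\Big).
$$

This norm is invariant under $\mathcal R_h$. Since $|\beta|=O(\delta)$, it is at most $(1+O(\delta))\max(|a|,|v|)$. By the claim, $\|\omega_n\|=1$ and $J_n(\omega_n)=\|J_n\|_*=\sigma$. With $\tau=2s_1/\sigma$, this means that

$$
J_n\ \text{ is a subgradient of }\ \|\cdot\|^2/2\tau\ \text{ at }\ x_n-x_{n-1}. \tag{18}
$$

*Step 3: the loss.* For $r>0$ let $\bar v(r)=(k\beta_ke^{-kr})_k$. By (17), $|\bar v|\le1$ and $r|\bar v'|+r^2|\bar v''|=O(\delta)$, uniformly in $r$. Consider the quadratic forms

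$$
Q_r(a,v)=(1+\eta)|a|^2+(1+\eta^{-1})\,|v-a\bar v(r)|^2\ \ge\ \max(|a|,|v|)^2,
$$

and define $q(x)=Q_{|x|}(x)$, with $q(0)=0$. The function $q$ is $C^1$, and $Dq(0)=0$. For $x\ne0$, the chain rule gives

$$
D^2q(x)(\xi,\xi)=2Q_{|x|}(\xi)+O(\delta)|\xi|^2\ge2(1-\eta)\|\xi\|^2.
$$

So $q$ is $2(1-\eta)$-convex along segments.

Next consider a chord $(a,v)=\mathcal R_t\bar x-\bar x\neq0$. We have $|v|\le|a|$, so its Euclidean length $r$ lies in $[|a|,\sqrt2|a|]$. Consequently

$$
|e^{ikt}-1-kae^{-kr}|\le3\min(k^2|a|^2,1).
$$

By (17), $|v-a\bar v(r)|^2=O(\delta^2)|a|^2$. Thus $q\le(1+2\eta)|a|^2$ on all chords. With $a_n=e^{inh}$, define

$$
f(x)=\lambda'\max_n\Big[\langle a_n,a-a_n\rangle+\frac{q(\mathcal R_{-nh}x-\bar x)}{2(1+2\eta)}\Big].
$$

At $x=x_j$ every bracket is nonpositive, because $\langle a_n,a_j-a_n\rangle=-\frac12|a_j-a_n|^2$. The bracket $n=j$ vanishes. Hence $(\lambda'a_j,0)$ is a subgradient of $f$ at $x_j$. Since $s_1/h\to\frac12$, for small $\delta$ the function $f$ is $\lambda$-convex along segments with

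$$
\lambda=\frac\pi2\,\frac{(1-\eta)^3}{1+2\eta}\,\delta^2 .
$$

Take $L(x,y)=f(x)+B(x,-i\mathcal R_{h/2}y)-f(y)$. As $B(x,x)\le\|x\|^2$, Remark 1 gives (A₃) with $H=1$.

The form $-J_n$ is a subgradient of $L(\cdot,y_{n-1})$ at $x_n$, and also of $-L(x_n,\cdot)$ at $y_n$. By (18) the orbit solves (1). The minimizers are unique by strong convexity.

Finally, $\log(1/\tau)=\log N+O(1)$, so $\lambda\Lambda\to\frac\pi2(1-\eta)^4/(1+2\eta)$ as $\delta\to0$. This limit exceeds $\vartheta$ when $\eta$ is small. ∎

If (A₃) is weakened to (A₂), both convergence theorems fail.

**Theorem 4.** *Let $\mathcal X=\mathcal Y$ be the compact space of probability laws on the circle $\mathbb T=\mathbb R/2\mathbb Z$, with the distance $W_1$. There is a Lipschitz loss satisfying* (A₁) *and* (A₂) *for which (1) has a nonconvergent solution for every $\tau\le2/5$. This loss also has a nonconstant periodic dual flow.*

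**Proof.** Write $|\theta|$ for the distance to $0$ in $\mathbb T$. Segments of measures are geodesics for $W_1$. We first construct a strongly convex function that vanishes on all Dirac masses.

For nonincreasing $T:[0,2]\to[0,1]$, let

$$
\mathcal N(T)=\Big(\int T^2\Big)^2+\int x\,T(x)^{3/2}\,dx.
$$

Consider an interior point $T$ of a segment with direction $g\neq0$, and put $m=\int T^2$. Monotonicity gives $xT(x)^2\le m$. The second derivative of $\mathcal N$ along the segment is therefore at least

$$
\int m\Big(4+\frac34\Big(\frac xm\Big)^{5/4}\Big)g(x)^2\,dx\ \ge\ \|g\|_{L^1}^2\Big/\int_0^\infty\frac{du}{4+\frac34u^{5/4}},
$$

by Cauchy–Schwarz. So $\mathcal N$ is strongly convex for the $L^1$ norm. It is also Lipschitz for that norm.

Identify $\mathbb T$ with $[0,2)$. Let $\chi(\theta)=(1-\theta/2)^2$ and $T_\mu(x)=\int_{(x,2)}\chi\,d\mu$, and let $\check\mu$ be the reflection of $\mu$. For Lipschitz $\psi$ on $[0,2]$ with $\psi(0)=0$, we have $\int\chi\psi\,d\mu=\int\psi'T_\mu$, and $\chi\psi$ is Lipschitz on $\mathbb T$. Conversely, a Lipschitz function on $\mathbb T$ that vanishes at $0$ can be written as $(\chi(\theta)+\chi(2-\theta))\psi(\theta)$, where $\psi$ has a comparable Lipschitz constant and vanishes at both ends.

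It follows that $\|T_\mu-T_\nu\|_{L^1}+\|T_{\check\mu}-T_{\check\nu}\|_{L^1}$ is comparable to $W_1(\mu,\nu)$. Thus $q(\mu)=\mathcal N(T_\mu)+\mathcal N(T_{\check\mu})$ is nonnegative, Lipschitz and strongly convex. Direct evaluation gives $q(\delta_\theta)\le3|\theta|^2$.

Denote by $\mu^a$ the rotation of $\mu$ by $-a$, and set

$$
f(\mu)=\frac1{12}\sup_a\Big[q(\mu^a)-3\int|\theta-a|^2d\mu\Big].
$$

Then $f$ is Lipschitz, rotation invariant and strongly convex. For every $a$,

$$
f(\delta_a)=0,\qquad f(\mu)\ge-\frac14\int|\theta-a|^2d\mu. \tag{19}
$$

Let $G$ be the odd function on $\mathbb T$ equal to $\frac12\theta(|\theta|-1)$ on $[-1,1]$, and define

$$
L(\mu,\nu)=f(\mu)+\iint G(a-b)\,d\mu(a)\,d\nu(b)-f(\nu).
$$

This loss satisfies (A₁). Since $G'$ is $1$-Lipschitz, it satisfies (A₂) with $M=1$.

Let $h=\tau/(2+\tau)\le\frac16$ and $s=h/\tau=(1-h)/2$. For $\theta\in[-1,1]$,

$$
G(\theta-\tfrac h2)-G(\tfrac h2)+s(|\theta|-h)-\tfrac14(\theta-h)^2\ \ge\ \tfrac14(\theta-h)^2-\big((\tfrac h2-\theta)^+\big)^2+2s(-\theta)^+ .
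$$

This is an equality for $\theta-\frac h2\ge-1$; below that value, periodicity adds $(\theta-\frac h2+1)^2$ to the left side. The right side is nonnegative for $\theta\ge0$. For $\theta=-t<0$ it equals $t(1-\frac32h-\frac34t)\ge0$. Integrating and using (19) with $a=h$, we get

$$
L(\mu,\delta_{h/2})+sW_1(\mu,\delta_0)\ge L(\delta_h,\delta_{h/2})+sh. \tag{20}
$$

Since $W^2/2\tau\ge h^2/2\tau+s(W-h)$ for every real $W$, the step from $\delta_0$ against $\delta_{h/2}$ leads to $\delta_h$. The minimizer is unique by strong convexity. By antisymmetry and rotation invariance, $(\delta_{nh},\delta_{(n+1/2)h})$ solves (1).

As $\tau\to0$ these solutions tend to $z_t=(\delta_{t/2},\delta_{t/2})$. Each player has speed $\frac12$. Each has slope at most $\frac12$, by (20) with $h=0$ and $s=\frac12$. Since $G'(0)=-\frac12$, we have $\Upsilon(t_1,t_2)=-(t_2-t_1)/2$. Hence (4) holds. ∎

## 3 Applications

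We return to W-GANs. Let $\Omega$ be a compact metric space of diameter $D$, and let $\mathcal X=(\mathcal P(\Omega),W_1)$. Let $\mathcal F$ be a Hilbert space of functions on $\Omega$, taken modulo constants, whose norm satisfies

$$
\operatorname{Lip}(\ell)\le|\ell|. \tag{21}
$$

For $\Omega\subset\mathbb R^d$, one example is the reproducing space of the kernel $e^{-|a-b|^2/2}$. Another is a suitably normalized Sobolev space of order greater than $1+d/2$.

The steps of the discriminator are measured in the **Lipschitz norm**, as in [15]. The Hilbert norm enters only through a penalty:

$$
L(\mu,\ell)=\int\ell\,d(\mu-\mu_r)-\lambda|\ell|^2,\qquad\ell\in\mathcal F,\quad0<\lambda\le1.
$$

The steps (1) exist, by compactness for $\mu$ and by strong concavity in $\mathcal F$ for $\ell$. The dual norm $|\mu-\mu_r|_*$ is the maximum mean discrepancy associated with $\mathcal F$.

Theorem 1 does not apply directly, because $L$ is only linear in $\mu$ and (A₃) is not available for these distances. The penalty compensates for both.

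**Theorem 5.** *There is a universal constant $C_0$ with the following property. If $\tau\le\exp(-C_0\lambda^{-3/2})$, then every solution $z_n=(\mu_n,\ell_n)$ of (1) satisfies*

$$
|\mu_n-\mu_r|_*^2\le\frac{64\lambda A^2}{n\tau}\quad(n\ge2),\qquad A=2D+\frac{7\,d(z_0,z_1)}{\lambda\tau}.
$$

*Moreover $|\ell_n|\to0$. If $\mathcal F$ separates probability laws, then $W_1(\mu_n,\mu_r)\to0$.*

For $\ell_0=0$, (3) gives $d(z_0,z_1)\le\tau D$, so $A\le9D/\lambda$. The bound then depends on $n$ and $\tau$ only through the time $n\tau$, and it passes to every limit curve as $\tau\to0$.

**Proof.** We keep the notation of Theorem 1. The letters $c,C$ denote positive universal constants independent of $C_0$, and $C_0$ will be taken large. Fix $1\le m<N$ and put

$$
U^2=\sum_{n=m+1}^Nu_n^2,\qquad W^2=\sum_{n=m+1}^Nw_n^2,\qquad\Sigma=U^2+W^2.
$$

We have $b_{ij}=\langle\xi_i,\omega_j\rangle$, with $\xi_i=(\mu_i-\mu_{i-1})/\tau$ and $\omega_j=(\ell_j-\ell_{j-1})/\tau$. Kantorovich duality gives $|b_{ij}|\le u_iw_j$, and (21) gives $|\xi_i|_*\le u_i$.

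*Step 1: windows.* Inequality (10) holds with $k$ in place of $\phi_\varepsilon(k)$. The proof of Lemma 1, along segments, gives

$$
L(\mu_n,\ell)-L(\mu_n,\ell_n)\le w_n\operatorname{Lip}(\ell-\ell_n)-\lambda|\ell-\ell_n|^2. \tag{22}
$$

By (21), half of the last term suffices to derive (11). The other half adds $\frac\lambda\tau|\ell_p-\ell_n|^2$ to the left side of (11).

Let $\bar\omega_j=\omega_j$ for $m<j\le N$, and $\bar\omega_j=0$ otherwise. Let $(A_k\bar\omega)_j=\frac1k\sum_{s=0}^{k-1}\bar\omega_{j-s}$. Summed as in the proof of Lemma 2, the additional terms give

$$
\mathcal D=\lambda\tau\sum_kc_kk^2\,\|A_k\bar\omega\|^2_{\ell^2(\mathcal F)}.
$$

Performing that summation for each player and adding the results, we find

$$
\mathcal D+\max\Big(2\varepsilon(\Lambda-1)W^2,\ \sum_{r=0}^{N-m-1}K(r+1)E_{N-r}\Big)\le(\Lambda+2)E_m+2\tau|\mathcal B|. \tag{23}
$$

*Step 2: the coupling.* Let $R=\lceil\exp(\lambda^{-1/2})\rceil\le1/\varepsilon$. For $k\le R$ we have $c_k\ge ck^{-3}$, so $\sum_{k\le R}c_kk^2\ge c\lambda^{-1/2}$. Hence some $k\le R$ satisfies

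$$
\|A_k\bar\omega\|^2_{\ell^2(\mathcal F)}\le\frac{C\mathcal D}{\tau\sqrt\lambda}.
$$

The column $j=m$ of $\mathcal B$ contributes at most $CUw_m$ in absolute value, because $K$ is square summable. The rest of $\mathcal B$ is $\sum_i\langle\xi_i,(K*\bar\omega)_i\rangle$, and we split

$$
K*\bar\omega=K*A_k\bar\omega+(K-A_kK)*\bar\omega .
$$

Convolution by $K$ has norm at most $\pi$ on $\ell^2(\mathcal F)$, by (13) applied to a scalar product. So the first part contributes at most $\pi U\|A_k\bar\omega\|_{\ell^2(\mathcal F)}$.

For $0\le s<k$, telescoping gives

$$
\|K-K(\cdot-s)\|_{\ell^1}=4\sum_{r=1}^sK(r)\le C\lambda^{-1/2}.
$$

Since $|b_{ij}|\le u_iw_j$, the second part contributes at most $C\lambda^{-1/2}UW$. Altogether,

$$
2\tau|\mathcal B|\le\mathcal D+E_m+C\tau\lambda^{-1/2}\Sigma.
$$

As $\Lambda\ge C_0\lambda^{-3/2}$, the maximum in (23) is at most $\Lambda(2E_m+\varepsilon\Sigma/8)$. In particular,

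$$
\varepsilon W^2\le2E_m+\varepsilon\Sigma/8. \tag{24}
$$

*Step 3: the last step.* The windows of length one give $E_{n+1}\le(1+\tau)E_n+2\tau E_{n+1}$, so $E_{n+1}\le e^{4\tau}E_n$. With $R'=\lfloor1/(8\tau)\rfloor$, it follows that $E_N\le2E_{N-r}$ for $r\le\min(R',N-m)$. Also

$$
\sum_{r=0}^{R'-1}K(r+1)\ge e^{-1/8}\log R'\ge\Lambda/2 .
$$

If $N-m\ge R'$, use the second entry of the maximum in (23). Otherwise $E_N\le2E_m$. In both cases,

$$
E_N\le8E_m+\varepsilon\Sigma/2. \tag{25}
$$

*Step 4: the loss.* By (3), and by (22) at index $n-1$,

$$
L(z_n)-L(z_{n-1})\le-\tau u_n^2+\tau w_{n-1}w_n+\tau^2u_nw_n\qquad(n\ge2).
$$

Summing gives

$$
L(z_N)-L(z_m)\le-\tau\Sigma+2\tau W^2+\frac\tau2E_m+\frac{\tau^2}2\Sigma .
$$

Put $P(\mu)=\max_\ell L(\mu,\ell)=|\mu-\mu_r|_*^2/4\lambda$. By (22), $P(\mu_N)\le L(z_N)+E_N/4\lambda$. By (3) with $\xi=\mu_r$,

$$
L(z_m)\le\int\ell_m\,d(\mu_m-\mu_r)\le D(u_m+\tau w_m)\le2D\sqrt{E_m}.
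$$

Combining these bounds with (24) and (25), we obtain

$$
P(\mu_N)+\frac\tau2\sum_{n=m+1}^NE_n\le2D\sqrt{E_m}+\frac{7E_m}\lambda. \tag{26}
$$

*Step 5: the rate.* Let $s_n=\min_{1\le m\le n}\sqrt{E_m}$. For $N>n$, (26) implies

$$
P(\mu_N)+\frac\tau2(N-n)s_N^2\le As_n .
$$

Taking $N=2n$ shows that $\sigma_n=n\tau s_n$ satisfies $\sigma_{2n}^2\le8A\sigma_n$. Since $\sigma_1\le A$, we get $\sigma_n\le8A$ whenever $n$ is a power of two. Choosing such an $n$ with $n<N\le2n$ gives $P(\mu_N)\le16A^2/(N\tau)$, which is the stated bound.

By (26), $E_n\to0$. If $\ell_n^*$ maximizes $L(\mu_n,\cdot)$, then $\lambda|\ell_n^*|^2=P(\mu_n)$ and $\lambda|\ell_n-\ell_n^*|^2\le E_n/4\lambda$. Hence $|\ell_n|\to0$. The last assertion follows from the compactness of $\mathcal P(\Omega)$. ∎

Theorem 5 proves, for penalties satisfying (21), the absence of mode collapse anticipated in [15]. It covers oscillating collapse as well as stationary collapse.

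The choice of penalty matters, as the gradient penalty $\lambda\int|\nabla\ell|^2d\mu_r$ of [11] shows. Let $\mu_r$ be uniform on a ring $\Omega=\{jh:0\le j<2m\}\subset\mathbb T$, where $h=1/m$. With $p_j(\ell)=(\ell(jh+h)-\ell(jh))/h$, the loss is

$$
L(\mu,\ell)=\int\ell\,d(\mu-\mu_r)-\frac\lambda{2m}\sum_jp_j(\ell)^2 .
$$

**Proposition 1.** *Let $0<\lambda\le\frac12$. There are learning rates $\tau_m\sim2/m$ such that, for each $m\ge2$, the scheme (1) for this loss has a periodic solution with $\mu_n=\delta_{nh}$.*

**Proof.** Let $s\in(0,1/m)$ solve $s^2m^2=1-2\lambda s$, and put $\tau=2/(sm^2)$. Define $\ell_0$ by the slopes $p_j=s(|j|-m/2)$ for $|j|\le m$, which sum to zero around the ring. Let $\ell_n=\ell_0(\cdot-nh)$. By rotation invariance it suffices to check one step of each player.

We have $\ell_0(\theta)\ge\ell_0(0)-\frac{sm}2|\theta|$, with equality only at $0$ and $h$. Since $\tau sm/2=h$, the generator moves from $\delta_0$ to $\delta_h$.

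The differential of $L(\delta_0,\cdot)$ at $\ell_0$ is

$$
\ell\mapsto h\sum_{j=0}^{2m-1}\Big(\frac j{2m}-\lambda p_j(\ell_0)\Big)p_j(\ell).
$$

The coefficients increase with $j$, because $\lambda s<1/(2m)$. Among $1$-Lipschitz functions, this form is therefore maximized by the slopes $-1$ for $j<m$ and $+1$ for $j\ge m$. Its maximum is $\frac12-\lambda s=s/\tau$. The increment $\ell_0-\ell_{-1}$ is exactly $s$ times this maximizer. This is the optimality condition for the step from $\ell_{-1}$ to $\ell_0$ against $\delta_0$. ∎

This solution resembles the mode hopping observed in experiments on rings of Gaussians [12]. It shows that for this penalty, no learning rate threshold works uniformly over data sets.

## 4 Discussion and conclusion

Under (A₃), a strongly convex-concave dual flow converges in every geometry, at the same rate as in Euclidean space. The cost of a non-Euclidean geometry appears in the time discretization, where the worst-case admissible value of $\lambda\tau$ is $e^{-(\pi/2+o(1))H/\lambda}$. With only a Lipschitz coupling, even the limit flow can be periodic.

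For W-GANs, a quadratic penalty dominating the Lipschitz constant gives global convergence, with one common learning rate and one step per player. As in [15], this concerns ideal players who can reach any law and any admissible function. It does not account for network parametrizations or sampling noise. We also do not know whether the exponent $3/2$ in Theorem 5, or in Theorem 6 below, is optimal.

## A Appendix

### A.1 Explicit numerical schemes in normed spaces

In Hilbert spaces, explicit and implicit steps are compared by Gronwall's lemma [15]. That argument is unavailable when the direction of steepest descent is discontinuous. Lemma 2 applies directly instead, and for smooth losses it requires no assumption like (A₃).

**Theorem 6.** *Let $\mathcal Z$ be a finite-dimensional normed space. Let $F:\mathcal Z\to\mathcal Z^*$ be $M$-Lipschitz, with $\langle F(z)-F(z'),z-z'\rangle\ge\lambda\|z-z'\|^2$ for some $\lambda>0$. Put $\kappa=M/\lambda$, and consider*

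$$
z_n=z_{n-1}+\tau v_n,\qquad v_n\in\operatorname*{argmin}_v\ \langle F(z_{n-1}),v\rangle+\tfrac12\|v\|^2 .
$$

*If $\lambda\tau\le\exp(-16\kappa^{3/2})$, then $z_n$ converges to the zero $z_*$ of $F$, and for $n\ge1$,*

$$
\|z_n-z_*\|\le\frac4\lambda\Big(1+\frac{\lambda\tau}2\Big)^{1-n/2}\|F(z_0)\|_* .
$$

With $F=(\partial_xL,-\partial_yL)$, this is simultaneous steepest descent-ascent in arbitrary norms. It includes scaled sign steps and spectral norm steps.

**Proof.** Put $E_n=\|v_n\|^2$ and $b_{ij}=\langle F(z_j)-F(z_{j-1}),v_i\rangle/\tau$. Then $|b_{ij}|\le M\sqrt{E_iE_j}$, and optimality of $v_n$ gives

$$
E_n=\|F(z_{n-1})\|_*^2=-\langle F(z_{n-1}),v_n\rangle .
$$

Let $k=p-n\ge1$ and $V=\|v_n+\dots+v_p\|$. Testing $F(z_{n-1})$ against this sum, and using monotonicity between $z_{n-1}$ and $z_p$, we get

$$
\sum_{i=n}^pE_i+\tau\sum_{n\le j<i\le p}b_{ij}\le\sqrt{E_n}\,V,\qquad\sum_{i,j=n}^pb_{ij}\ge\lambda V^2.
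$$

As in (9), $2\sqrt{E_n}V-\varepsilon V^2\le(\phi_\varepsilon(k)+1)E_n+\sum_{i=n}^pE_i$. Since $\phi_\varepsilon(k)\ge\frac12$, these three inequalities give (5) with

$$
e_n=(1-\tau M)E_n,\qquad\tilde e_n=(1+2\tau M)E_n,\qquad a_{ij}=\tau(b_{ji}-b_{ij}).
$$

At a point where $F$ is differentiable, $|v|^2=\langle DF\,v,v\rangle/\lambda$ defines a Euclidean norm with $\|v\|\le|v|\le\sqrt\kappa\|v\|$. The kernel $\operatorname{sign}(r)K(|r|)$ differs from $K$ by at most $4$ in $\ell^1$. Applying (13) to this Euclidean structure yields

$$
\Big|\sum_{m\le j<i\le N}K(i-j)a_{ij}\Big|\le\tau M(\pi\sqrt\kappa+4)\sum_{n=m}^NE_n.
$$

Lemma 2 now gives

$$
\varepsilon\big(2\Lambda-2-10\kappa-\pi\kappa^{3/2}\big)\sum_{n=m+1}^NE_n\le\big[(\Lambda+2)(1+2\varepsilon\kappa)+\varepsilon\kappa(\pi\sqrt\kappa+4)\big]E_m.
$$

Since $\kappa\ge1$ and $\Lambda\ge16\kappa^{3/2}$, the factor on the left is at least $\varepsilon\Lambda$, and the factor on the right is at most $2\Lambda$. This is (14) with $\rho=\lambda/2$. Step 3 of Theorem 1 gives the estimate, and $F(z_*)=0$ because $E_n\to0$. ∎
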